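\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}

\title{A short proof of the growth factor bound\\ for generalized Higham matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized Higham matrix has the form $A=B+\ii C$ with $B$ and $C$ Hermitian
positive definite. Guo, Gu and Li stated that its growth factor in Gaussian
elimination without pivoting lies between $4\kappa/(1+\kappa)^2$ and
$2(1+\kappa^2)/(1+\kappa)^2$, where $\kappa$ is the larger of the spectral
condition numbers of $B$ and $C$. Their argument has gaps. T.~Zhang proved the
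upper bound for real $B$ and $C$ and left the Hermitian case as a conjecture. In
this note the whole statement is derived from the Cauchy--Schwarz inequality and
one identity for Schur complements. This settles Zhang's conjecture and shows
that the growth factor of every generalized Higham matrix is less than $2$.
\end{abstract}

\section{Introduction}\label{sec1}

Consider the linear system
\begin{equation}\label{eq:system}
Ax=b,\qquad A=B+\ii C\in\mathbb{C}^{n\times n},\quad n\ge2,
\end{equation}
where $B$ and $C$ are Hermitian and $\ii=\sqrt{-1}$. When $B$ and $C$ are positive
definite, $A$ is called a \emph{generalized Higham matrix}, or an
accretive-dissipative matrix. When they are also real, $A$ is a \emph{Higham
matrix}. Systems of the latter kind occur, for instance, in Pad\'e time stepping
for parabolic equations \cite{AK}, and one would like to solve them without
pivoting.

Throughout, $X^*$ is the conjugate transpose of $X$ and $e_j$ is the $j$th
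coordinate vector. For Hermitian matrices, $X\le Y$ means that $Y-X$ is positive
semidefinite. To a generalized Higham matrix we attach the numbers
\[
\kappa=\max\left\{\frac{\lambda_{\max}(B)}{\lambda_{\min}(B)},
\frac{\lambda_{\max}(C)}{\lambda_{\min}(C)}\right\},
\qquad q=\frac{\kappa-1}{\kappa+1}\in[0,1).
\]
Let $A^{(k)}=(a^{(k)}_{ij})$ be the $n\times n$ coefficient matrix of
\eqref{eq:system} after $k$ steps of Gaussian elimination without pivoting, so
that $A^{(0)}=A=(a_{ij})$ and $A^{(n-1)}$ is upper triangular. The growth factor
is
\begin{equation}\label{eq:rho}
\rho_n(A)=\frac{\max_{0\le k\le n-1}\max_{i,j}|a^{(k)}_{ij}|}{\max_{i,j}|a_{ij}|}.
\end{equation}

Higham \cite{H98} proposed the bound $2$ for the growth factor of a Higham matrix.
His proof turned out to be incorrect, and the question became Problem 10.12 of
\cite{H02}. George, Ikramov and Kucherov \cite{GIK} obtained the bound $3$ for
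Higham matrices and $3\sqrt2$ for generalized ones. Lin \cite{Lin} lowered these
constants to $2\sqrt2$ and $4$. Drury \cite{Drury} lowered them to $2$ and
$2\sqrt2$ by means of a Fischer-type determinantal inequality, and thereby proved
Higham's conjecture. Li and Sze \cite{LS} extended his inequality.

Guo, Gu and Li \cite{GGL} stated the finer estimate
\begin{equation}\label{eq:main}
\frac{4\kappa}{(1+\kappa)^2}\le\rho_n(A)\le\frac{2(1+\kappa^2)}{(1+\kappa)^2}
\end{equation}
for all generalized Higham matrices. As T.~Zhang explains in
\cite[Section 1.2]{TZ}, their proof of the upper bound has two gaps. It bounds the
modulus of a complex number from one-sided bounds on its real and imaginary parts.
It also treats only diagonal entries, whereas the largest entry of a generalized
Higham matrix may lie off the diagonal.

The paper \cite{TZ} is the closest earlier work. There the diagonal entries are
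estimated by diagonalizing two Hermitian forms simultaneously and applying a
two-dimensional trigonometric inequality, proved by cases, together with the
Wielandt inequality and eigenvalue interlacing. Since Schur complements of Higham
matrices are Higham matrices, and these have their largest entry on the diagonal,
the upper bound in \eqref{eq:main} follows for real $B$ and $C$. For Hermitian $B$
and $C$ that method loses a factor $\sqrt2$, and the bound without this factor is
posed as \cite[Conjecture 1.6]{TZ}. We know of no earlier proof of it.

In this note we prove \eqref{eq:main} for all generalized Higham matrices, in two
short steps. First, the Cauchy--Schwarz inequality bounds the growth of all
entries by $2$, even when the two Hermitian parts are only semidefinite. Second,
this bound is applied to the matrix obtained from $A$ by multiplying its two
diagonal blocks by $q$. No simultaneous diagonalization, trigonometry,
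interlacing or determinantal inequality is needed, and no result of the papers
above is assumed.

Section~\ref{sec2} contains the proof. Section~\ref{sec3} recalls exact examples
which show that the upper bound is attained, and Section~\ref{sec4} concludes the
note.

\section{Results}\label{sec2}

For $1\le k\le n-1$ we partition $n\times n$ matrices as
\[
T=(t_{ij})=\begin{pmatrix}T_{11}&T_{12}\\T_{21}&T_{22}\end{pmatrix},
\qquad T_{11}\in\mathbb{C}^{k\times k}.
\]
For invertible $T_{11}$ we write $T/T_{11}=T_{22}-T_{21}T_{11}^{-1}T_{12}$. The
rows and columns of this Schur complement keep the indices $k+1,\dots,n$.

\begin{lemma}\label{lem}
Let $T=P+\ii Q$ with $P$ and $Q$ Hermitian positive semidefinite. Suppose that
$T_{11}$ is invertible, and write $T/T_{11}=(s_{ij})$. Then, for all $i,j>k$,
\[
|s_{ij}|\le2\sqrt{|t_{ii}|\,|t_{jj}|},\qquad
\operatorname{Re}s_{jj}\ge0,\qquad \operatorname{Im}s_{jj}\ge0.
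\]
\end{lemma}

\begin{proof}
Let $x,y\in\mathbb{C}^n$. The Cauchy--Schwarz inequality, used for $P$ and $Q$ and
then in $\mathbb{R}^2$, gives
\begin{equation}\label{eq:cs}
\begin{split}
|x^*Ty|^2&\le\Bigl(\sqrt{(x^*Px)(y^*Py)}+\sqrt{(x^*Qx)(y^*Qy)}\Bigr)^2\\
&\le\bigl(x^*(P+Q)x\bigr)\bigl(y^*(P+Q)y\bigr)\\
&\le2\,|x^*Tx|\,|y^*Ty|,
\end{split}
\end{equation}
where the last step is $\alpha+\beta\le\sqrt2\,|\alpha+\ii\beta|$ for
$\alpha,\beta\ge0$. Let $u$ be the column with index $j$ of the second factor in
\[
T\begin{pmatrix}-T_{11}^{-1}T_{12}\\ I\end{pmatrix}
=\begin{pmatrix}0\\ T/T_{11}\end{pmatrix}.
\]
Then $e_i^*Tu=s_{ij}$ and $u^*Tu=s_{jj}$. In particular,
$s_{jj}=u^*Pu+\ii\,u^*Qu$ has nonnegative real and imaginary parts. With $x=e_i$
and $y=u$, inequality \eqref{eq:cs} reads
\begin{equation}\label{eq:twice}
|s_{ij}|^2\le2\,|t_{ii}|\,|s_{jj}|.
\end{equation}
The case $i=j$ gives $|s_{jj}|\le2|t_{jj}|$. Putting this back into
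\eqref{eq:twice} gives $|s_{ij}|^2\le4|t_{ii}|\,|t_{jj}|$.
\end{proof}

With $T=A$ the lemma already yields $\rho_n(A)\le2$. A better choice of $T$ gives
the main result.

\begin{theorem}\label{thm}
Let $A=B+\ii C$ be a generalized Higham matrix. Then Gaussian elimination without
pivoting does not break down, and
\begin{equation}\label{eq:thm}
\frac{4\kappa}{(1+\kappa)^2}=1-q^2\le\rho_n(A)\le1+q^2
=\frac{2(1+\kappa^2)}{(1+\kappa)^2}.
\end{equation}
Moreover, for $1\le k<j\le n$,
\begin{equation}\label{eq:diag}
(1-q^2)|a_{jj}|\le|a^{(k)}_{jj}|\le(1+q^2)|a_{jj}|.
\end{equation}
\end{theorem}

\begin{proof}
If $\kappa=1$, then $A$ is a nonzero multiple of $I$ and all assertions are clear.
Let $\kappa>1$ and fix $1\le k\le n-1$. The block $A_{11}$ is invertible, because
$\operatorname{Re}(x^*A_{11}x)=x^*B_{11}x>0$ for $x\ne0$. As this holds for each
$k$, the elimination does not break down, and the active block
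$(a^{(k)}_{ij})_{i,j>k}$ equals $A/A_{11}$.

Put $J=\operatorname{diag}(I_k,-I_{n-k})$ and
\begin{equation}\label{eq:T}
T=\frac{\kappa A-JAJ}{\kappa+1}
=\begin{pmatrix}qA_{11}&A_{12}\\A_{21}&qA_{22}\end{pmatrix}.
\end{equation}
Since $J=J^*=J^{-1}$, we have
\[
JBJ\le\lambda_{\max}(B)I\le\kappa\lambda_{\min}(B)I\le\kappa B,
\]
and in the same way $JCJ\le\kappa C$. Thus Lemma~\ref{lem} applies to $T$. Write
$T/T_{11}=(s_{ij})$. From $q\,(T/T_{11})=q^2A_{22}-A_{21}A_{11}^{-1}A_{12}$ we get
\begin{equation}\label{eq:split}
a^{(k)}_{ij}=(1-q^2)\,a_{ij}+q\,s_{ij}\qquad(i,j>k).
\end{equation}
As $t_{jj}=qa_{jj}$ for every $j$, the lemma gives
\begin{equation}\label{eq:entry}
|a^{(k)}_{ij}|\le(1-q^2)|a_{ij}|+2q^2\sqrt{|a_{ii}|\,|a_{jj}|}
\le(1+q^2)\max_{r,l}|a_{rl}|\qquad(i,j>k).
\end{equation}
Every nonzero entry that occurs during the elimination is an entry of $A$ or of an
active block, so $\rho_n(A)\le1+q^2$. The term $k=0$ in \eqref{eq:rho} gives
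$\rho_n(A)\ge1\ge1-q^2$.

Finally, let $i=j$. The first inequality in \eqref{eq:entry} is then the upper
bound in \eqref{eq:diag}. The lower bound holds because both terms on the right of
\eqref{eq:split} have nonnegative real and imaginary parts.
\end{proof}

Since $q<1$, we obtain the following consequence.

\begin{corollary}
Every generalized Higham matrix satisfies $\rho_n(A)<2$.
\end{corollary}

\begin{remark}
Several ingredients are familiar. Inequality \eqref{eq:cs} is a vector form of the
comparison between off-diagonal and diagonal entries in \cite[Lemma 2.2]{GIK};
see \cite{LZ} for related block inequalities. The identity $u^*Tu=s_{jj}$ is
standard and is used in \cite[Lemma 2.4]{TZ}. Cancelling $|s_{jj}|$ in
\eqref{eq:twice} is the device of C\'ea's lemma for Galerkin methods \cite{Cea}.
The semidefiniteness of the two Hermitian parts of \eqref{eq:T} is a form of the
block Wielandt inequality \cite{FZ}, through which $\kappa$ also enters in
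\cite{GGL,TZ}, and the reflection $J$ appears in \cite{LS}. The estimate
\eqref{eq:diag} was stated in \cite{GGL} and proved in \cite[Corollary 5.3]{TZ}.
What we add is the double use of \eqref{eq:twice}, which reaches the off-diagonal
entries without loss, and the splitting \eqref{eq:split}, which turns the constant
$2$ into $1+q^2$.
\end{remark}

The next remark concerns other conventions for $\rho_n$. It plays no part in the
proof of Theorem~\ref{thm}.

\begin{remark}
(a) In \cite{TZ} the numerator of \eqref{eq:rho} runs only over the active blocks
with $k\ge1$. This can only decrease $\rho_n(A)$, and $1+q^2$ increases with
$\kappa$, so Theorem~\ref{thm} proves \cite[Conjecture 1.6]{TZ}. The lower bound
in \eqref{eq:main} is false under that convention, as is shown there by
$A=(1+\ii)\operatorname{diag}(\kappa,1)$ with $\kappa>1$.

(b) In \cite{GGL}, as here, $A^{(k)}$ is the whole matrix, but the range of $k$ is
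not displayed. The lower bound remains true if $k=0$ is left out. Indeed, let
$\kappa>1$ and $\mu=\max_{1\le l\le n}|a^{(1)}_{ll}|$. We show that
$(1-q^2)|a_{ij}|\le\mu$ for all $i,j$. For $i=j$ this follows from
\eqref{eq:diag} and $a^{(1)}_{11}=a_{11}$. For $i\ne j$, put $H=B+C$ and
$m=\lambda_{\min}(B)+\lambda_{\min}(C)$. Then
\begin{equation}\label{eq:two}
|a_{ij}|\le q\max_l h_{ll},\qquad
|a_{ij}|\le|b_{ij}|+|c_{ij}|\le\frac{\kappa-1}{2}\,m=\frac{qm}{1-q}.
\end{equation}
The first bound is the second line of \eqref{eq:cs} for the matrix \eqref{eq:T},
with $k=\min\{i,j\}$, $x=e_i$ and $y=e_j$. The second holds because an
off-diagonal entry of a Hermitian matrix has modulus at most
$(\lambda_{\max}-\lambda_{\min})/2$.

Next, $mh_{ll}\le2\mu^2$ for every $l$. For $l=1$, use
$m\le h_{11}\le\sqrt2\,\mu$. For $l>1$, let $G$ be the principal submatrix of $H$
with indices $1,l$. Its smaller eigenvalue is at least $m$ and its larger one is
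at least $h_{ll}$. Hence
\[
mh_{ll}\le\det G=h_{11}\min_{z\in\mathbb{C}}\,(e_l-ze_1)^*H(e_l-ze_1)
\le h_{11}\sqrt2\,|a^{(1)}_{ll}|\le2\mu^2,
\]
since $(e_l-ze_1)^*A(e_l-ze_1)=a^{(1)}_{ll}$ for $z=a_{1l}/a_{11}$. Multiplying
the two bounds in \eqref{eq:two} and using $q^2(1-q^2)\le1/4$, we obtain
\[
(1-q^2)^2|a_{ij}|^2\le2q^2(1-q^2)(1+q)\,\mu^2\le\mu^2.
\]
\end{remark}

\section{Numerical examples}\label{sec3}

The following examples are taken from \cite{TZ} and can be computed exactly. Given
$\kappa\ge1$, let $q=(\kappa-1)/(\kappa+1)$ and
\[
A_\pm=\begin{pmatrix}1&q\\q&1\end{pmatrix}
+\ii\begin{pmatrix}1&\mp q\\ \mp q&1\end{pmatrix}.
\]
Both Hermitian parts have eigenvalues $1-q$ and $1+q$, and hence condition number
$\kappa$. The largest entry of $A_\pm$ has modulus $\sqrt2$, and
\[
a^{(1)}_{22}=1+\ii-\frac{q^2(1\mp\ii)^2}{1+\ii}=(1\pm q^2)(1+\ii).
\]
Thus both bounds in \eqref{eq:diag} are attained, and $\rho_2(A_+)=1+q^2$. The
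matrices $A_+\oplus(1+\ii)I_{n-2}$ show that the upper bound in \eqref{eq:thm} is
attained for every $n\ge2$ and every $\kappa\ge1$.

To see why \eqref{eq:diag} alone does not give the theorem, consider
\[
\begin{pmatrix}1&q\\q&1\end{pmatrix}
+\ii\begin{pmatrix}1&-\ii q\\ \ii q&1\end{pmatrix}
=\begin{pmatrix}1+\ii&2q\\0&1+\ii\end{pmatrix}.
\]
For $\kappa=9$ the entry $2q=1.6$ exceeds the modulus $\sqrt2$ of the diagonal
entries. When such a matrix occurs as an active block, its off-diagonal entries
are controlled by \eqref{eq:entry}.

\section{Conclusions}\label{sec4}

The bounds \eqref{eq:main} hold for every generalized Higham matrix, and the upper
one is best possible. The constant $2$ comes from the Cauchy--Schwarz inequality
alone. The dependence on $\kappa$ follows when the same estimate is applied to
the matrix $\kappa A-JAJ$.

\end{document}
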